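# The Parallel Simulation Time of Average Cost Policy Evaluation with Linear Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider average cost policy evaluation by $k$ processors that simulate a finite irreducible Markov chain from one initial state, and that may restart from states already generated. Let $\tau$ be the Poincaré constant of the chain (its relaxation time, if it is reversible). Let $\tau_S\le\tau$ be the constant that remains after $s$ given basis functions are projected out. We show that the worst-case number of simulation rounds needed to estimate the average cost within $\epsilon$ is $\tau_S+\tau/(k\epsilon^2)$, up to factors polynomial in $s$ and $\log(k\tau/(\epsilon\pi_{\min}))$. Here $\pi_{\min}$ is the least invariant probability, and upper bounds on $\tau$, $\tau_S$ and $1/\pi_{\min}$ are assumed known. The chain need not be reversible, and the basis functions are arbitrary.

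The general method is shown to be efficient in simulation only. For bounded, well-conditioned basis functions we give a computationally efficient least squares version, which also yields the LSPE(λ) and LSTD(λ) solution when $1/(1-\lambda)$ is sufficiently large relative to $\tau_S$. Without restarts, trajectories of length of order $\tau/\log k$ may be needed even with a lookup table representation. These results give a quantitative answer to a conjecture of Yu and Bertsekas on multiple trajectories.

## 1 Introduction

We study the evaluation of a single stationary policy of a finite-state Markov decision process under the average cost criterion. Temporal difference methods approximate the bias function by a linear combination of $s$ basis functions, and they rely on states being sampled from the invariant distribution $\pi$ [2]. Yu and Bertsekas [1] proved that the least squares method LSPE(λ) converges in this setting, at the best asymptotic rate among temporal difference methods. Before that rate applies, however, the trajectory has to mix, and the mixing time enters finite-sample bounds such as those of [3]. It can be exponentially large in the size of the problem description.

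In [1, Section 7] it is conjectured that running many trajectories substantially improves this transient phase, particularly for slowly mixing chains. The underlying question is whether waiting for a chain to mix is an inherently sequential task. We show that it is not, and that the basis functions determine how much of it can be done in parallel.

The relevant quantity is the *residual relaxation time* $\tau_S$, defined in (1) below. It is the relaxation time of what the basis functions fail to represent. For example, if they are the indicators of groups of states, then $\tau_S$ is bounded in terms of motion within the groups. The relaxation time $\tau$ depends also on transitions between groups, which may be arbitrarily rare. Our results are as follows.

* For every irreducible chain and every set of basis functions, $\tau_S+\tau/(k\epsilon^2)$ rounds of simulation with restarts suffice to sample approximately from $\pi$ and to estimate the average cost. This holds up to factors polynomial in $s$ and in logarithms, given upper bounds on $\tau$, $\tau_S$ and $1/\pi_{\min}$ (Prop. 1). Computation between rounds is not counted here.
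* For bounded, well-conditioned basis functions and λ sufficiently close to 1, a bound of the same form is attained using only least squares computations. The method also gives a convergent LSPE(λ) iteration whose limit is accurate (Prop. 2).
* Both terms of the bound are necessary. Restarts are necessary too: independent trajectories from a common initial state, used in any way whatever, may need length of order $\tau/\log k$ (Prop. 3).

Thus, up to the factors mentioned, the speedup is linear in $k$ until the time falls to $\tau_S$.

The closest earlier guarantee that we know of is for the parallel replica method, analyzed for Markov chains in [4, 5]. It accelerates exits from metastable sets by a factor proportional to $k$, but it requires those sets to be specified, together with their local equilibration times. Restarting and reweighting short trajectories is also the principle of weighted ensemble and Markov state model methods [6, 7], and the convergence of a stratified scheme is studied in [8]. Guarantees for umbrella sampling [9] use samples from biased versions of $\pi$, and those of [10] for chains with few slow modes use initial samples from $\pi$ itself. We know of no earlier bound of the above form that uses only a simulator, one initial state, and general linear features.

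Several of our ingredients are known. The inequality defining $\tau_S$ is the weak approximation property of algebraic multigrid [11]. The simulation model, and the use of a determinant to bound the number of restart states, appear in local planning [12]. Fitting weights to balance equations comes from off-policy evaluation [13]. The entropy argument of Lemma 1 is the one used for locally stationary distributions in [14].

What we add starts from the observation that, after a short run, the *square root* of the density of the state distribution is nearly a linear combination of the basis functions and the constant. From this we construct a low-dimensional family of trajectory weights that contains a nearly invariant distribution (Lemma 6). We then show that a balance test on the features alone certifies closeness to $\pi$ (Lemma 7). The approximation error of the basis functions enters both results only as a contraction factor, so it leaves no bias.

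Section 2 sets up the model. Section 3 treats arbitrary basis functions, Section 4 gives the least squares method, and Section 5 proves the lower bounds.

## 2 Preliminaries: the Simulation Model and the Residual Relaxation Time

Let $P$ be a transition matrix on the states $1,\dots,n$, with transition costs $|g(x,y)|\le1$. Let $\Phi$ be an $n\times s$ matrix with rows $\phi(x)'$, and let $e$ be the vector of ones. We keep the assumptions of [1].

**Assumption 1.** *$P$ is irreducible, and $[\,\Phi\ e\,]$ has linearly independent columns.*

We write $\pi$ for the invariant distribution, $g$ for the vector of expected costs, and $\eta^*=\pi g$ for the average cost. The bias $h$ solves $(I-P)h=g-\eta^*e$.

For functions of the state, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\mathrm{Var}$ refer to $L^2(\pi)$. Measures are row vectors, with $\nu(f)=\sum_x\nu(x)f(x)$ and $\|\nu\|_1=\sum_x|\nu(x)|$. The product of a function and a measure is taken pointwise. The Euclidean norm is $|\cdot|$, and $C$, $c$ and the constants in $O(\cdot)$ are absolute.

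Let $V$ be the column space of $[\,\Phi\ e\,]$, of dimension $d=s+1$. Let $\Pi$ be the projection on $V$, and put $\mathrm{dist}(f)=\|f-\Pi f\|$. The Dirichlet form is

$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{x,y}\pi(x)P(x,y)\big(f(x)-f(y)\big)^2 .$$

Fix an accuracy $\epsilon\in(0,1/2)$ and a failure probability $p\in(0,1/2)$.

**Assumption 2.** *Numbers $1\le\tau_S\le\tau$ and $L\ge\log\big(d\tau/(\epsilon p\,\pi_{\min})\big)$ are known, such that for all $f$,*

$$\mathrm{Var}(f)\le\tau\,\mathcal E(f),\qquad \mathrm{dist}(f)^2\le\tau_S\,\mathcal E(f).\tag{1}$$

Such numbers always exist under Assumption 1.

### 2.1 The Simulation Model

One initial state is given. In each *round*, each of $k$ processors selects the initial state or a state generated in an earlier round, and simulates one transition from it. The method observes only the costs and the feature vectors. We measure time in rounds.

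### 2.2 The Multiple-Step Chain

For $T\ge1$, put $\lambda=T/(1+T)$ and

$$Q=(1-\lambda)\sum_{j\ge0}\lambda^jP^j=\big(I+T(I-P)\big)^{-1},\qquad \delta^2=\frac{\tau_SL}{2T},\qquad \kappa=1+\frac\tau T .$$

The matrix $Q$ is stochastic with positive entries, and $\pi Q=\pi$. A *step* of $Q$ consists of a geometric number of transitions of $P$, with mean $T$. A *run* is a trajectory $(Y_t)$ of $Q$.

Our methods use $\exp(O(L))$ runs of $O(L)$ steps each. By the Chernoff bound for geometric variables, with probability at least $1-p/10$ every run takes $O(TL)$ transitions. A batch of $R$ runs then takes

$$O\big(TL(1+R/k)\big)\ \text{ rounds}.\tag{2}$$

**Lemma 1.** *Let $\nu\neq0$ be a nonnegative measure and $u=\nu Q/\pi$. Then*

$$(\nu-\nu Q)(\log u)\ge2T\,\mathcal E(\sqrt u).\tag{3}$$

*Moreover:*

*(a) $\mathrm{dist}(\sqrt u)^2\le\tau_S\mathcal E(\sqrt u)\le\delta^2\|\nu\|_1$.*

*(b) If $\|\nu\|_1\le1$, $\|\nu Q-\nu\|_1\le\xi$ and $T\ge\tau_S\log(1+e^L/\xi)$, then $\mathrm{dist}(\sqrt u)^2\le4\xi$.*

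*Proof.* Since $\nu-\nu Q=T\nu Q(I-P)$, the left side of (3) equals

$$T\sum_{x,y}\pi(x)P(x,y)\,u(x)\log\frac{u(x)}{u(y)}.$$

Inequality (3) follows from $a^2\log(a^2/b^2)\ge2a(a-b)$.

For (a), we may assume $\|\nu\|_1=1$. Then $\log u\le L$, and $\nu Q(\log u)\ge0$ because it is a relative entropy. So the left side of (3) is at most $L$.

For (b), apply (3) to $\nu+\xi\pi$. The oscillation of $\log(u+\xi)$ is at most $\log(1+e^L/\xi)$, so $\tau_S\mathcal E(\sqrt{u+\xi})\le\xi$. Finally, $|\sqrt{u+\xi}-\sqrt u|\le\sqrt\xi$. □

### 2.3 A Uniform Deviation Bound

Let $\hat E$ denote an average over $N\ge16$ independent samples. Consider a class of $[0,1]$-valued functions whose restriction to any $2N$ points has a sup-norm $1/N$-net of size at most $\mathfrak N$. Maurer and Pontil [15, Theorem 6] show that with probability at least $1-p'$, every $Z$ in the class satisfies

$$EZ-\hat EZ\le\sqrt{18\hat v\Lambda/N}+15\Lambda/(N-1),$$

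where $\hat v$ is the sample variance of $Z$ and $\Lambda=\log(10\mathfrak N/p')$. Applying this to $(1\pm Z)/2$ and $1-Z^2$ gives the following form.

**Lemma 2.** *Suppose a class of $[-1,1]$-valued functions has $1/(4N)$-nets of size at most $e^D$ on any $2N$ points. If $\gamma\le1$ and $N\ge C(1+D+\log(1/p'))/\gamma^2$, then with probability at least $1-p'$, every $Z$ in the class satisfies*

$$|\hat EZ-EZ|\le\gamma(\hat EZ^2)^{1/2}+\gamma^2,\qquad \hat EZ^2\le2EZ^2+3\gamma^2.\tag{4}$$

We use two classes of $[0,1]$-valued functions, both computable from the features. The *gates* and the *test functions* are, respectively,

$$\mathcal G=\Big\{\frac{a^2}{a^2+b^2}:a,b\in V\Big\},\qquad \mathcal F=\Big\{\frac{\log[f]}{L}:f\in V\Big\},$$

where $0/0=0$ and $[f]$ is $f$ truncated to the interval $[1,e^L]$.

Both classes have pseudo-dimension $O(d)$. For $\mathcal G$, comparison with a threshold is decided by the signs of quadratic polynomials in $2d$ parameters. The class $\mathcal F$ is a monotone image of a $d$-dimensional vector space. Hence both have $\alpha$-nets of size $(CN/\alpha)^{O(d)}$ on any $2N$ points [16, Chapters 8, 11, 12]. The magnitude and conditioning of $\Phi$ play no role in this bound.

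## 3 Parallel Evaluation with Arbitrary Basis Functions

The method first finds $O(d)$ restart states, and then reweights short runs started from them. Its parameters are

$$T=C_0dL\tau_S,\quad \theta=\frac{\epsilon}{100L\sqrt\kappa},\quad \xi=\frac{\theta^2}{20000},\quad M_0=1000d,\quad q=\frac{\xi}{16M_0},\quad \ell=\Big\lceil\log_2\frac2q\Big\rceil .$$

Since $\kappa\le1+\tau$, both $\ell$ and $\log(1/\xi)$ are $O(L)$, uniformly in $C_0\ge1$. We fix the absolute constant $C_0$ so large that $\delta^2(M_0+1)\le10^{-5}$ and the condition on $T$ in Lemma 1(b) holds.

### 3.1 Separating Measures by Gates

**Lemma 3.** *Let $\nu_1,\nu_2$ be nonnegative measures, and let $\varrho^2=\sum_{i=1}^2\mathrm{dist}(\sqrt{\nu_i/\pi})^2$. There is a gate $\chi$ with*

$$\|\chi(\nu_1+\nu_2)-\nu_1\|_1\le2\varrho\|\nu_1\|_1^{1/2}+\varrho^2 .$$

*Proof.* Put $A=\sqrt{\nu_1/\pi}$, $B=\sqrt{\nu_2/\pi}$, $a=\Pi A$, $b=\Pi B$ and $\chi=a^2/(a^2+b^2)$. Let $z=((A-a)^2+(B-b)^2)^{1/2}$, so that $\|z\|=\varrho$. Pointwise,

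$$|aB-bA|\le z\sqrt{a^2+b^2},\qquad |aB+bA|\le(z+2A)\sqrt{a^2+b^2}.$$

Therefore

$$|\chi(A^2+B^2)-A^2|=\frac{|a^2B^2-b^2A^2|}{a^2+b^2}\le z(z+2A).$$

Where $a=b=0$, the left side is $A^2\le z^2$, so the bound still holds. Sum against $\pi$ and use the Cauchy–Schwarz inequality. □

### 3.2 Exploration

We maintain a list of *anchors* $x_1,\dots,x_M$, with $M\le M_0$ and repetitions allowed. The first anchor is the initial state. Put $m=\sum_iQ(x_i,\cdot)$. For a probability distribution $\nu$, define its *novelty* by

$$\mathcal N(\nu)=\sum_y\frac{(\nu Q)(y)^2}{(\nu Q)(y)+m(y)},$$

and write $\mathcal N(x)$ when $\nu$ is the point mass at $x$. The function $\mathcal N$ is convex.

Let $\chi^*=\nu Q/(\nu Q+m)$. Lemmas 1(a) and 3, with $\varrho^2\le\delta^2(M+1)$, give a gate $\chi$ such that $(\nu Q+m)(|\chi-\chi^*|)\le0.01$. Since $\|\chi^*m-\nu Q\|_1=\mathcal N(\nu)$, this gate satisfies

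$$\|\chi m-\nu Q\|_1\le\mathcal N(\nu)+0.01.\tag{5}$$

Also, for every function $\chi$,

$$\nu Q\big((1-\chi)^2\big)+m(\chi^2)=1-\mathcal N(\nu)+(\nu Q+m)\big((\chi-\chi^*)^2\big).$$

So the infimum of the left side over $\mathcal G$ is within $0.01$ of $1-\mathcal N(\nu)$. By Lemma 2, its empirical version gives an estimate of $\mathcal N(x)$ with error at most $0.02$, except with probability $e^{-CL}$. This takes $O(dL)$ samples from $Q(x,\cdot)$, and $O(d^3L)$ samples from $m/M$ that can be shared by all $x$. We *flag* $x$ if the estimate exceeds $0.2$.

Exploration proceeds in stages. In each stage, we start $\lceil CL/q\rceil$ runs $Y_1,\dots,Y_\ell$ from each anchor, and estimate the novelty of every $Y_t$. If some state is flagged, we add one flagged state to the anchors and begin a new stage. Otherwise we stop.

**Lemma 4.** *With probability at least $1-p/5$, exploration stops with $M<M_0$, and the set $U=\{x:\mathcal N(x)\le1/4\}$ has the following properties:*

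*(i) $\|(Q(x,\cdot)-m)_+\|_1\le1/4$ for all $x\in U$.*

*(ii) From each anchor, the probability that one of $Y_1,\dots,Y_\ell$ is outside $U$ is at most $q$.*

*Proof.* Property (i) follows from $(a-b)_+\le a^2/(a+b)$.

By a union bound, we may assume that all novelty estimates in the first $M_0$ stages are accurate. Unflagged states then lie in $U$, and flagged states have novelty at least $0.18$. If (ii) fails in some stage, the probability that no run of that stage leaves $U$ is at most $e^{-CL}$. This proves (ii) upon stopping.

It remains to bound $M$. Put $A_i=\sqrt{Q(x_i,\cdot)/\pi}$ and $a_i=\Pi A_i$, so that $\|a_i\|\le1$ and $\|A_i-a_i\|\le\delta$. Let $G_i=I+\sum_{j<i}a_j\otimes a_j$, an operator on $V$. Suppose that $\langle a_i,G_i^{-1}a_i\rangle\le0.01$ for some $i\ge2$. With $z=G_i^{-1}a_i$ and $c_j=\langle a_j,z\rangle$, we have

$$a_i=z+\sum_{j<i}c_ja_j,\qquad \|z\|^2+\sum_{j<i}c_j^2\le0.01 .$$

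Hence $A_i=\sum_{j<i}c_jA_j+z_1$, where $\|z_1\|\le0.1+\delta+0.1\delta\sqrt{M_0}\le0.11$. Writing $B^2=\sum_{j<i}A_j^2$, we obtain $A_i\le B/10+|z_1|$ pointwise. When $x_i$ was flagged, its novelty was therefore

$$\Big\|\frac{A_i^2}{\sqrt{A_i^2+B^2}}\Big\|^2\le\big\|A_i/10+|z_1|\big\|^2\le0.21^2<0.18,$$

a contradiction. So each added anchor multiplies the determinant by at least $1.01$, and

$$1.01^{M-1}\le\det G_{M+1}\le(1+M/d)^d .$$

This inequality fails for $M=1000d$. □

Exploration need not find every region that the chain eventually visits. It does find enough to support a nearly invariant measure.

**Lemma 5.** *Let $U$ be any set with properties (i) and (ii), where $\xi\le1$, $q\le\xi/(16M)$ and $2^{-\ell}\le q/2$. There is a nonnegative measure $\rho$ supported on $U$ with $1/2\le\|\rho\|_1\le1$ and $\|\rho Q-\rho\|_1\le\xi$.*

*Proof.* Let $\nu_1=Q(x_1,\cdot)$ and $\nu_{t+1}=(1_U\nu_t)Q$. Define the kernel $W(x,\cdot)=1_U(x)(Q(x,\cdot)-m)_+$. Since $\|\nu_t\|_1\le1$, we have $\nu_{t+1}\le m+\nu_tW$, and so $\nu_t\le\sum_{j\ge0}mW^j$ for all $t$.

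By (ii), the terms with $j<\ell$ give $U^c$ total mass at most $Mq$. By (i), the remaining terms have mass at most $M\sum_{j\ge\ell}4^{-j}\le Mq$. Thus $\nu_t(U^c)\le\xi/8$ for all $t$.

Let $H=\lceil2/\xi\rceil\le3/\xi$ and $\rho=H^{-1}\sum_{t=1}^H1_U\nu_t$. The mass lost by time $H$ is at most $3/8$, so $\|\rho\|_1\ge1/2$. The measure $\rho Q-\rho$ has total mass zero and is bounded below by $-\nu_1/H$. Its norm is therefore at most $2/H\le\xi$. □

### 3.3 Reweighting

Consider the following random run. Choose an anchor $x_I$ and a starting time $J\in\{1,\dots,\ell\}$, independently and uniformly. Draw $Y_J$ from $Q(x_I,\cdot)$, and continue to $Y_{2\ell}$. A *weight* is a function of this run of the form

$$w=c_J\,\chi_J(Y_J)\prod_{j=J}^{\ell}\big(1-\bar\chi_j(Y_j)\big),\qquad c_j\in[0,1],\quad\chi_j,\bar\chi_j\in\mathcal G .$$

The measure $\sigma_w(y)=M\ell\,E[w1\{Y_\ell=y\}]$ is the last term $\sigma_\ell$ of the recursion

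$$\sigma_0=0,\qquad\sigma_j=(1-\bar\chi_j)(\sigma_{j-1}Q+c_j\chi_jm).$$

At each time, one gate adds mass and another removes it.

**Lemma 6.** *Let $\rho$ be given by Lemmas 4 and 5. There is a weight $w^*$ with $\|\sigma_{w^*}-\rho\|_1\le75\xi$.*

*Proof.* We choose the gates inductively. Let $\alpha_\pm=(\sigma_{j-1}-\rho)_\pm$ and $r_\pm=\|\alpha_\pm\|_1$.

Since $\alpha_-\le\rho$, it is supported on $U$ and $r_-\le1$. Take $c_j=r_-$. If $r_->0$, convexity gives $\mathcal N(\alpha_-/r_-)\le1/4$. So by (5) there is a gate with

$$\|c_j\chi_jm-\alpha_-Q\|_1\le0.26\,r_- .$$

Next, $\sigma_{j-1}Q+\alpha_-Q=\alpha_+Q+\rho Q$. Apply Lemma 3 to $\alpha_+Q$ and $\rho Q$. By Lemma 1, $\varrho^2\le\delta^2r_++4\xi$, so there is a gate with

$$\|(1-\bar\chi_j)(\alpha_+Q+\rho Q)-\rho Q\|_1\le2\varrho\sqrt{r_+}+\varrho^2\le\frac{r_+}8+9\varrho^2\le\frac{r_+}4+36\xi .$$

Together with $\|\rho Q-\rho\|_1\le\xi$, these bounds give

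$$\|\sigma_j-\rho\|_1\le\tfrac12\|\sigma_{j-1}-\rho\|_1+37\xi .$$

The claim follows because $2^{-\ell}\le\xi$. □

### 3.4 Balance Implies Stationarity

For $F\in\mathcal F$, write $\Delta_jF=F(Y_{\ell+j})-F(Y_{\ell+j-1})$.

**Lemma 7.** *Let $Y_\ell,\dots,Y_{2\ell}$ be a run with any initial distribution, and let $\mu_j$ be the distribution of $Y_{\ell+j}$. Suppose that*

$$|E\Delta_jF|\le\theta\big(E(\Delta_jF)^2\big)^{1/2}+\theta^2,\qquad F\in\mathcal F,\quad1\le j\le\ell.\tag{6}$$

*Then $\|\mu_\ell-\pi\|_1\le\epsilon$.*

*Proof.* Put $v_j=\sqrt{1+\mu_j/\pi}$, which takes values in $[1,e^L]$ and has $\|v_j\|^2=2$. Let

$$H_j=\langle v_j^2,\log v_j^2\rangle\in[0,4L],\qquad D_j=H_{j-1}-H_j .$$

We show that (6) forces the entropy decrements $D_j$ to decay geometrically.

For $a,b\in[1,e^L]$, let $\varphi(a,b)=a^2\log(a^2/b^2)-a^2+b^2$. We use the inequalities

$$(a-b)^2\le\varphi(a,b)\le4L(a-b)^2,\qquad a|\log(a/b)|\le2L|a-b|.\tag{7}$$

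The first is the inequality used for (3). The second holds because $\varphi$ and $\partial_a\varphi$ vanish at $a=b$, and $\partial_a^2\varphi=4\log(a/b)+4\le8L$. The third follows by differentiating $a\log(a/b)$.

Let $\Gamma(x,y)=\pi(x)Q(x,y)$. There are two expressions for $D_j$:

$$D_j=\pi\big(\varphi(v_{j-1},v_j)\big)+\langle v_{j-1}^2-v_j^2,\log v_j^2\rangle=\sum_{x,y}\Gamma(x,y)\,\varphi\big(v_{j-1}(x),v_j(y)\big).$$

Using (7), and (3) with $\nu=\mu_{j-1}+\pi$, we obtain

$$D_j\ge\|v_{j-1}-v_j\|^2+2T\mathcal E(v_j),\qquad D_j\ge\sum_{x,y}\Gamma(x,y)\big(v_{j-1}(x)-v_j(y)\big)^2.\tag{8}$$

Fix $j\ge2$. Take $f=[\Pi v_{j-1}]$ and $F=L^{-1}\log f\in\mathcal F$. Truncation does not increase the distance to $v_{j-1}$, so (1) and (8) give

$$\|f-v_{j-1}\|^2\le\frac{\tau_S}{2T}D_{j-1}=\frac{\delta^2}{L}D_{j-1}.\tag{9}$$

The mean of $\Delta_jF$ detects $D_j$. Indeed, by (7) and (9),

$$-2L\,E\Delta_jF=\langle v_{j-1}^2-v_j^2,\log f^2\rangle=D_j+\pi\big(\varphi(v_j,f)\big)-\pi\big(\varphi(v_{j-1},f)\big)\ge D_j-4\delta^2D_{j-1}.$$

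For the second moment, the joint distribution of $(Y_{\ell+j-1},Y_{\ell+j})$ is at most $v_{j-1}(x)^2\Gamma(x,y)$. By (7),

$$v_{j-1}(x)\,|F(y)-F(x)|\le2|v_{j-1}(x)-f(y)|+2|v_{j-1}(x)-f(x)| .$$

Insert $v_j(y)$ and $v_{j-1}(y)$ in the first term, and take norms in $L^2(\Gamma)$. By (8) and (9),

$$\big(E(\Delta_jF)^2\big)^{1/2}\le4\big(\sqrt{D_j}+\sqrt{D_{j-1}}\big).$$

Substituting both estimates in (6) yields

$$D_j\le4\delta^2D_{j-1}+8L\theta\big(\sqrt{D_j}+\sqrt{D_{j-1}}\big)+2L\theta^2 .$$

Since $8L\theta\sqrt D\le D/8+128L^2\theta^2$, we get $D_j\le D_{j-1}/2+300L^2\theta^2$. As $D_1\le4L$ and $2^{-\ell}\le\theta^2$, it follows that $D_\ell\le608L^2\theta^2$. By (1) and (8),

$$\mathrm{Var}(v_\ell)\le\kappa D_\ell/2\le\epsilon^2/16 .$$

Finally, for independent $X,X'$ with distribution $\pi$, the Cauchy–Schwarz inequality gives

$$\|\mu_\ell-\pi\|_1\le E\big|v_\ell(X)^2-v_\ell(X')^2\big|\le4\,\mathrm{Var}(v_\ell)^{1/2}\le\epsilon.\qquad\square$$

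### 3.5 The Main Result

After exploration, set $\gamma^2=\theta^2/(72M\ell)$, and generate $N=\lceil CdL^2/\gamma^2\rceil$ independent runs of the kind described in Section 3.3. Select any weight $w$ such that, for all $F\in\mathcal F$ and $1\le j\le\ell$,

$$\hat Ew\ge\frac1{4M\ell},\qquad\big|\hat E[w\Delta_jF]\big|\le\gamma\big(\hat E(w\Delta_jF)^2\big)^{1/2}+2\gamma^2.\tag{10}$$

This defines a *sampler*: generate a new run, accept it with probability $w$, and return $Y_{2\ell}$. To estimate $\eta^*$, try $\lceil CdL^2/\epsilon^2\rceil$ new runs, simulate one transition from each returned state, and let $\hat\eta$ be the average cost of these transitions.

**Proposition 1.** *Under Assumptions 1 and 2, the following hold with probability at least $1-p$.*

*(a) A weight satisfying (10) exists.*

*(b) The sampler accepts with probability at least $c/(dL)$, and its output distribution $\mu$ satisfies $\|\mu-\pi\|_1\le\epsilon$.*

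*(c) $|\hat\eta-\eta^*|\le2\epsilon$, and the total number of rounds is at most*

$$C\Big(d^2L^2\,\tau_S+d^5L^7\,\frac{\tau}{k\epsilon^2}\Big).$$

*Proof.* Condition on the conclusions of Lemma 4. The functions $w$ and $w\Delta_jF$ are built from $O(\ell)$ gates, scalars and test functions, all with values in $[0,1]$. So Lemma 2 applies to them with $D=O(d\ell\log(N\ell))=O(dL^2)$, and we may assume (4). In particular,

$$|\hat Ew-Ew|\le\hat Ew/4+2\gamma^2.\tag{11}$$

(a) The weight $w^*$ of Lemma 6 has $Ew^*\ge0.49/(M\ell)$. It also satisfies

$$\big|E[w^*\Delta_jF]\big|\le\frac{\|\sigma_{w^*}Q-\sigma_{w^*}\|_1}{M\ell}\le\frac{151\xi}{M\ell}\le\gamma^2 .$$

By (4) and (11), it satisfies (10).

(b) Let $w$ satisfy (10). Then (11) gives $Ew\ge1/(8M\ell)$. For $Z=w\Delta_jF$, (4) and (10) give

$$|EZ|\le2\gamma(\hat EZ^2)^{1/2}+3\gamma^2\le3\gamma\big(E[w(\Delta_jF)^2]\big)^{1/2}+7\gamma^2 .$$

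Divide by $Ew$ and use $9\gamma^2/Ew\le\theta^2$. This gives (6) for the distribution of an accepted run. Since $w$ depends only on the run up to time $\ell$, an accepted run is still a $Q$-chain from time $\ell$ on. Lemma 7 applies.

(c) With high probability, at least $CL/\epsilon^2$ runs are accepted. The bound on $\hat\eta$ then follows from (b) and Hoeffding's inequality.

Exploration has $O(d)$ stages. Each tests $O(dL\ell/q)=O(d^2L^4\kappa/\epsilon^2)$ states, at a cost of $O(dL)$ one-step runs per state. Also $N=O(d^2L^5\kappa/\epsilon^2)$. In all there are $O(d^4L^5\kappa/\epsilon^2)$ runs, in $O(d)$ batches. Now use (2), with $T=O(dL\tau_S)$ and $T\kappa=T+\tau=O(dL\tau)$.

Since $L\ge\log(1/p)$, the constants in the sample sizes can be chosen so that all the failure probabilities sum to at most $p$. □

**Remark 1.** The number of simulated transitions is nearly linear in $\tau$ because the tolerance in (10) scales with the size of the increments. A slowly varying test function has a small drift, but its increments also have a small second moment.

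## 4 A Least Squares Method, and Convergence of LSPE(λ)

The optimizations over gates and weights in Section 3 are not convex, and we do not know how to perform them in polynomial time. We now replace them by least squares problems, under a condition that is customary in finite-sample analysis. Put $\bar\phi=(1,\phi')'/\sqrt2$.

**Assumption 3.** *We have $|\phi(x)|\le1$ for all $x$, and $\sum_x\pi(x)\bar\phi(x)\bar\phi(x)'\succeq I/K$ for a known $K\le e^L$.*

Then $d\le K$, and every $f=z'\bar\phi\in V$ satisfies

$$\|f\|_\infty\le|z|\le\sqrt K\|f\|,\qquad\|f\|\le\sqrt K\,|\pi(f\bar\phi)|.\tag{12}$$

In this section $p=0.1$, and $T$ is any number with $T\ge CK^4L^3\tau_S$. We reset the other parameters to

$$\epsilon_1=\epsilon(K\ell)^{-c_1},\quad\theta=\epsilon_1/\sqrt\kappa,\quad\xi=\theta^2,\quad M_0=\lceil CdL\rceil,\quad q=\xi/(16M_0),$$

where $c_1$ is a large absolute constant. The length $\ell=O(L)$ is an even integer with $\ell\ge4\lceil L\rceil$ and $2^{-\ell/2}\le q/2$. Such an $\ell$ exists because $\log(1/q)=O(L+\log\ell)$.

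We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le(K\ell)^cb$. In the error bounds below, $c$ does not depend on $c_1$.

### 4.1 Properties of the Multiple-Step Chain

Let $\mathcal E_Q$ be the Dirichlet form of $Q$, and let $Q^*$ be the adjoint of $Q$. For $v=Qf$, and also for $v=Q^*f$, we have $\langle v,f-v\rangle=T\mathcal E(v)$. Hence

$$\mathcal E_Q(f)=\|f-v\|^2+T\mathcal E(v).\tag{13}$$

By (1) and the triangle inequality, it follows that

$$\mathrm{Var}(f)\le\kappa\,\mathcal E_Q(f),\qquad\mathrm{dist}(f)^2\le2\,\mathcal E_Q(f).\tag{14}$$

**Lemma 8.** *For every signed measure $\sigma$:*

*(a) $\|\sigma Q\|_1\le\sqrt K\,|\sigma Q(\bar\phi)|+8K\delta\|\sigma\|_1$.*

*(b) $\|\sigma Q^t/\pi\|_\infty\le9K\|\sigma\|_1$ for all $t\ge2\lceil L\rceil$.*

*Proof.* (a) For a probability distribution $\nu$, let $A=\sqrt{\nu Q/\pi}$ and $\bar A=\min(A,\sqrt K)$. Since $\Pi A\le\sqrt K$, Lemma 1(a) gives $\|A-\bar A\|\le\delta$, so $\pi(|A^2-\bar A^2|)\le2\delta$. Also $\mathcal E(\bar A^2)\le4K\mathcal E(A)$, so $\mathrm{dist}(\bar A^2)\le2\sqrt K\delta$.

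By linearity, $\sigma Q/\pi$ is within $\varrho=4\sqrt K\delta\|\sigma\|_1$ of some $f\in V$ in $L^1(\pi)$. By (12),

$$\|\sigma Q\|_1\le\|f\|+\varrho\le\sqrt K\big(|\sigma Q(\bar\phi)|+\varrho\big)+\varrho .$$

(b) For $v=Qf$ we have $T\mathcal E(v)=\langle v,f-v\rangle\le\|f\|^2/4$. So $R=(I-\Pi)Q$ has norm at most $1/2$. The identity

$$Q^t=R^t+\sum_{j<t}Q^j\,\Pi Q\,R^{t-1-j}$$

and (12) give $\|Q^tf\|_\infty\le(e^{L/2}2^{-t}+2\sqrt K)\|f\|\le3\sqrt K\|f\|$ for $t\ge L$. The same holds for $Q^*$. By duality, $(Q^*)^t$ also maps $L^1(\pi)$ to $L^2(\pi)$ with norm at most $3\sqrt K$. Compose the two bounds. □

### 4.2 Exploration and Reweighting by Least Squares

We explore as in Section 3.2, with novelty redefined as

$$\mathcal N(x)=\min_{c\in[-1,1]^M}\Big|Q\bar\phi(x)-\sum_ic_i\,Q\bar\phi(x_i)\Big| .$$

Let $\beta=1/(8\sqrt K)$ and $U=\{\mathcal N\le\beta\}$. We estimate $\mathcal N(x)$ within $\beta/4$ from $\tilde O(1)$ samples, and flag $x$ if the estimate exceeds $3\beta/4$.

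Each added anchor has novelty above $\beta/2$. So the subset sums of $Q\bar\phi(x_2),\dots,Q\bar\phi(x_M)$ are $\beta/2$-separated, and they lie in a ball of radius $M$. A volume comparison gives $2^{M-1}\le(1+4M/\beta)^d$, and hence $M<M_0$.

Our choice of $T$ ensures $8K\delta(M_0+1)\le1/8$. By Lemma 8(a), each $x\in U$ then has coefficients $c_i(x)\in[-1,1]$ with

$$\Big\|Q(x,\cdot)-\sum_ic_i(x)Q(x_i,\cdot)\Big\|_1\le\frac14.\tag{15}$$

This implies property (i) of Lemma 4. Property (ii) holds as before, so Lemma 5 applies.

In place of gates, we use signed combinations of the distributions at different times:

$$\mu^c=\sum_{i=1}^M\sum_{t=\ell+1}^{2\ell}c_{it}\,Q^t(x_i,\cdot),\qquad|c_{it}|\le2,\quad\sum_{i,t}c_{it}=1.\tag{16}$$

Generate $\tilde O(\theta^{-2})$ runs of $3\ell$ steps from each anchor, enough to apply Lemma 2 below. Let $E_i$ and $\hat E_i$ denote the true and empirical means for anchor $i$. Let $\psi$ be the vector of entries of $\bar\phi\bar\phi'$, and put

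$$\Psi_t=\psi(Y_t)-\psi(Y_{t-1}),\qquad\Omega=\theta^2I+\sum_i\sum_{t=\ell+2}^{3\ell}\hat E_i[\Psi_t\Psi_t'] .$$

Write $|y|_{\Omega^{-1}}^2=y'\Omega^{-1}y$. Subject to the constraints in (16), we choose $\hat c$ to minimize, within $\theta^2$,

$$\sum_{j=1}^{\ell}\Big|\sum_{i,t}c_{it}\,\hat E_i\Psi_{t+j}\Big|^2_{\Omega^{-1}}.\tag{17}$$

**Lemma 9.** *With probability at least $0.96$, the measure $\mu=\mu^{\hat c}Q^{\ell-1}$ and its density $u=\mu/\pi$ satisfy*

$$\|u-1\|_\infty\lesssim\epsilon_1,\qquad\mathcal E_Q(u)\lesssim\theta^2,$$

*and $|\mu(QF-F)|\lesssim\theta\,\mathcal E_Q(F)^{1/2}+\theta^2|z|$ for every $F=z'\psi$.*

*Proof.* We first find a feasible $c^*$ for which $\mu^{c^*}$ is nearly invariant. Normalize the measure $\rho$ of Lemma 5 to have mass one. Starting with $\alpha_0=\rho$, define

$$b_{ij}=\sum_{x\in U}\alpha_{j-1}(x)c_i(x),\qquad\alpha_j=(1_U\alpha_{j-1})Q-\sum_ib_{ij}Q(x_i,\cdot).$$

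By (15), $\|\alpha_j\|_1\le4^{-j}$ and $|b_{ij}|\le1$. Moreover $|\alpha_j|\le\rho Q^j+\sum_{t<j}mQ^t$, so $|\alpha_j|(U^c)\le2j\xi+jMq\lesssim\xi$ for $j\le\ell$. Unrolling the recursion gives

$$\Big\|\rho Q^\ell-\sum_{i,j}b_{ij}Q^{\ell-j+1}(x_i,\cdot)\Big\|_1\lesssim\xi .$$

Apply $Q^\ell$ and normalize the total mass. This gives a feasible $c^*$ with $\|\mu^{c^*}Q-\mu^{c^*}\|_1\lesssim\theta^2$.

Next apply Lemma 2, with $\gamma=\theta$, to the functions $z'\Psi_t/2$ with $|z|\le1$. Together with Lemma 8(b), it gives

$$|\hat E_i\Psi_t-E_i\Psi_t|_{\Omega^{-1}}\le3\theta,\qquad z'\Omega z\lesssim\mathcal E_Q(z'\psi)+\theta^2|z|^2 .$$

Since $\Omega\succeq\theta^2I$, the objective (17) is $\tilde O(\theta^2)$ at $c^*$, and hence at $\hat c$. The same is then true at $\hat c$ with $E_i$ in place of $\hat E_i$. Putting $u_j=\mu^{\hat c}Q^j/\pi$, we conclude that

$$|\langle u_j-u_{j-1},F\rangle|\lesssim\theta\,\mathcal E_Q(F)^{1/2}+\theta^2|z|,\qquad F=z'\psi,\quad1\le j\le\ell.\tag{18}$$

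The case $j=\ell$ is the last assertion of the lemma. Note that for $f\in V$, both $f$ and $f^2$ have the form $z'\psi$, with $|z|\lesssim\|f\|$ and $|z|\lesssim\|f\|^2$ respectively.

We now repeat the argument of Lemma 7 in quadratic form. By Lemma 8(b), $\|u_j\|_\infty\lesssim1$. By (13),

$$D_j:=\mathcal E_Q(u_{j-1})=\|u_{j-1}-u_j\|^2+T\mathcal E(u_j).$$

For $j\ge2$, the function $f=\Pi u_{j-1}$ satisfies $\|f-u_{j-1}\|^2\le(\tau_S/T)D_{j-1}\le D_{j-1}/100$. Therefore

$$\langle u_{j-1}-u_j,f\rangle\ge D_j-\tfrac1{10}\sqrt{D_jD_{j-1}},\qquad\mathcal E_Q(f)^{1/2}\le\sqrt{D_j}+\sqrt{D_{j-1}} .$$

Then (18) gives $D_j\le D_{j-1}/2+\tilde O(\theta^2)$, so $D_j\lesssim\theta^2$ for $\ell/2\le j\le\ell$.

The case $j=\ell$ is the bound on $\mathcal E_Q(u)$. The case $j=\ell/2$ and (14) give $\|u_{\ell/2-1}-1\|\lesssim\epsilon_1$. Applying Lemma 8(b) over the remaining $\ell/2$ steps gives the bound on $\|u-1\|_\infty$. □

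### 4.3 The LSPE(λ) and LSTD(λ) Estimates

Let $r^*$ be the solution of the projected Bellman equation, the common limit of TD(λ), LSTD(λ) and LSPE(λ) on one infinitely long trajectory [1, 2]. It is defined by

$$\Phi'\,\mathrm{diag}(\pi)\,(I-\lambda P)^{-1}\big(g-\eta^*e+(P-I)\Phi r^*\big)=0 .$$

Since $Q-I=\lambda(I-\lambda P)^{-1}(P-I)$, this says that $(Q-I)(\Phi r^*-h)$ is orthogonal to $V$.

Generate $\lceil\theta^{-2}\rceil$ new runs from each anchor. For a step of $Q$, let $X$ and $X'$ be its initial and final states, and let $G$ be the sum of its transition costs. For a function $Z$ of a step, define

$$\tilde EZ=\sum_{i,t}\hat c_{it}\,\hat E_i\big[Z\text{ at the step from }Y_{t+\ell-1}\text{ to }Y_{t+\ell}\big].$$

With the centered features $\tilde\phi=\phi(X)-\tilde E\phi(X)$, put

$$\tilde B=\tilde E[\tilde\phi\tilde\phi'],\qquad\tilde A=\tilde E\big[\tilde\phi\,(\phi(X')-\phi(X))'\big],\qquad\tilde b=\tilde E[\tilde\phi\,G].$$

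The estimates are $\hat\eta=\tilde EG/T$ and the LSTD(λ) solution $\hat r=-\tilde A^{-1}\tilde b$. The corresponding LSPE(λ) iteration, with stepsize $\bar\gamma$, is

$$r_{j+1}=r_j+\bar\gamma\,\tilde B^{-1}(\tilde Ar_j+\tilde b).\tag{19}$$

It requires no further simulation.

**Proposition 2.** *Let Assumptions 1–3 hold, and let $T=\lambda/(1-\lambda)\ge CK^4L^3\tau_S$. With probability at least $0.9$, the method takes at most*

$$C(KL)^c\Big(T+\frac{T+\tau}{k\epsilon^2}\Big)$$

*rounds, the iteration (19) converges to $\hat r$ for every $\bar\gamma\in(0,1]$, and*

$$|\hat\eta-\eta^*|\le\epsilon,\qquad\mathrm{Var}(\Phi\hat r-\Phi r^*)^{1/2}\le\epsilon\,(T+\tau).$$

*The computation of $\hat\eta$ and $\hat r$ takes time polynomial in $K$, $L$, $T$, $\tau$ and $1/\epsilon$.*

*Proof.* There are $\tilde O(\theta^{-2})$ runs in $\tilde O(1)$ batches, so (2) gives the number of rounds. All the optimization problems are linearly constrained least squares problems of dimension $\tilde O(1)$, which gives the claim on computation. Condition on the conclusions of Lemma 9.

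*The temporal difference at $r^*$.* We have $E[G\mid X]=TQg(X)$ and $(I-Q)h=TQ(g-\eta^*e)$. Thus $\mathcal E_Q(h)\le T\,\mathrm{Var}(h)^{1/2}$, and (14) gives $\mathcal E_Q(h)\le T^2\kappa$.

Put $f^*=\Phi r^*$ and $\omega=(Q-I)(f^*-h)$. Since $\omega\perp V$, (13) gives

$$\|\omega\|^2\le\mathcal E_Q(f^*-h)=\langle h-\Pi h,\omega\rangle .$$

By (14), $\|\omega\|^2$ and $\mathcal E_Q(f^*)$ are therefore $O(T^2\kappa)$. Write $\Delta f=f(X')-f(X)$, and let $\zeta=G-T\eta^*+\Delta f^*$. Then $E[\zeta\mid X]=\omega(X)$ and $E_\pi\zeta^2=O(T^2\kappa)$, where the subscript gives the distribution of $X$.

*Sampling errors.* The statistic $\tilde EZ$ has mean $E_\mu Z$. By Lemma 8(b), its variance is $\tilde O(\theta^2E_\pi Z^2)$.

Let $V_0$ be the mean-zero subspace of $V$, and fix a basis of $V_0$ that is orthogonal for both $\|\cdot\|^2$ and $\mathcal E_Q$. Apply Chebyshev's inequality to $G$, to $\zeta$, and to the $O(d^2)$ coefficients in this basis of the linear and bilinear forms below. With probability at least $0.96$, each of these deviates from its mean by $\tilde O(\theta(E_\pi Z^2)^{1/2})$. Passing from the basis to all of $V_0$ costs only a factor $d$.

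Let $f\in V_0$ have $\mathcal E_Q(f)=1$. By (12) and (14), $\|f\|_\infty\lesssim\sqrt\kappa$, so $E_\pi(\Delta f)^4$ and $\mathcal E_Q(f^2)$ are $\tilde O(\kappa)$. Combining the sampling errors with Lemma 9, we obtain

$$\tilde Ef\lesssim\epsilon_1\sqrt\kappa,\qquad\tilde E\Delta f\lesssim\theta,\qquad\tilde E(\Delta f)^2=2+\tilde O(\epsilon_1),\qquad\tilde E\Delta(f^2)\lesssim\epsilon_1 .$$

Here $f$ stands for $f(X)$. Since $-2f\Delta f=(\Delta f)^2-\Delta(f^2)$, it follows that

$$-\tilde E\big[(f-\tilde Ef)\Delta f\big]=1+\tilde O(\epsilon_1).\tag{20}$$

In particular, $\tilde A$ is invertible when $c_1$ is large.

*Accuracy.* Since $\omega\perp V$, we have $E_\mu[f\zeta]=\langle(u-1)f,\omega\rangle$. By (14), its magnitude is at most

$$\mathrm{dist}\big((u-1)f\big)\|\omega\|\le\sqrt2\,\big(\|u-1\|_\infty+\|f\|_\infty\mathcal E_Q(u)^{1/2}\big)\|\omega\|\lesssim\epsilon_1T\sqrt\kappa .$$

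Likewise $|E_\mu\zeta|\le\mathrm{dist}(u)\|\omega\|\lesssim\epsilon_1T$. The sampling errors of $\tilde E[f\zeta]$ and $\tilde E\zeta$ are of the same two orders. Thus

$$\tilde E\big[(f-\tilde Ef)\zeta\big]\lesssim\epsilon_1T\sqrt\kappa.\tag{21}$$

Let $y=\Phi(\hat r-r^*)$. The equation for $\hat r$ says that $\tilde E[(f-\tilde Ef)(\zeta+\Delta y)]=0$ for all $f\in V_0$. Take $f$ proportional to $y-\pi(y)e$. Then (20) and (21) give $\mathcal E_Q(y)^{1/2}\lesssim\epsilon_1T\sqrt\kappa$. By (14),

$$\mathrm{Var}(y)^{1/2}\lesssim\epsilon_1T\kappa=\epsilon_1(T+\tau).$$

Also $|\hat\eta-\eta^*|\le\|u-1\|_\infty+\tilde O(\theta)\lesssim\epsilon_1$. Taking $c_1$ large gives both error bounds.

*Convergence of (19).* Let $f,f_1\in V_0$. By (13),

$$|E_\mu[f_1\Delta f]|=|\langle uf_1,(Q-I)f\rangle|\le\|u\|_\infty\|f_1\|\,\mathcal E_Q(f)^{1/2}.$$

Adding the sampling errors and using $\tilde Ef_1\lesssim\epsilon_1\|f_1\|$, we get

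$$\big|\tilde E[(f_1-\tilde Ef_1)\Delta f]\big|\le\big(1+\tilde O(\epsilon_1)\big)\|f_1\|\,\mathcal E_Q(f)^{1/2},\qquad\tilde E(f_1-\tilde Ef_1)^2=\big(1+\tilde O(\epsilon_1)\big)\|f_1\|^2 .$$

So $\tilde B$ is positive definite, and $|\tilde B^{-1}\tilde Ar|_{\tilde B}^2\le1.1\,\mathcal E_Q(\Phi r)$. With (20), this yields

$$|r+\bar\gamma\tilde B^{-1}\tilde Ar|_{\tilde B}^2\le|r|_{\tilde B}^2-(1.9\bar\gamma-1.1\bar\gamma^2)\,\mathcal E_Q(\Phi r).$$

By Assumption 1, $\mathcal E_Q(\Phi r)>0$ for $r\neq0$. Hence (19) is a contraction for every $\bar\gamma\in(0,1]$.

The failure probabilities, including that of (2), sum to less than $0.1$. □

**Remark 2.** The standard deviation of $h$ is at most $\tau$, and it can be of this order. So when $T\le\tau$, the bound on $\hat r$ is an error of order $\epsilon$ on the natural scale of the bias function.

## 5 Lower Bounds

Part (a) below shows that both terms in Prop. 1 are needed. Part (b) shows that restarts cannot be dispensed with.

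**Proposition 3.**

*(a) Let $1\le\tau_S\le\tau$ and $\epsilon\le0.1$. Suppose that a method in the model of Section 2.1 uses $t$ rounds, and estimates $\eta^*$ within $\epsilon$ with probability at least $0.9$, on every reversible problem with $s=1$ that satisfies (1) and $\pi_{\min}\ge1/(4\tau)$. Then*

$$t\ge c\Big(\frac{\tau_S}{\log(3k\tau_S)}+\frac{\tau}{k\epsilon^2}\Big).$$

*(b) Let $b=\lceil\log4k\rceil$ and $\tau\ge2b^2$. There are two problems with $2b$ states and uniform $\pi$, satisfying (1) with this $\tau$ and with $\tau_S=1$, that have the following property. Every estimate of $\eta^*$ based on $k$ independent trajectories from the initial state, each of length at most $\tau/(8b)$, has error at least $1/4$ with probability at least $3/8$ on one of the two problems.*

*Proof.* Consider the walk on $1,\dots,2b$ that starts at $1$, moves to each existing neighbor with probability $a\le1/2$, and otherwise stays. Its invariant distribution is uniform, and its spectral gap is at least $a/b^2$. Let the cost be either identically $0$ or $g(x,y)=1\{x>b\}$. The average costs are $0$ and $1/2$, and the two problems give identical observations until a state above $b$ is generated.

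(b) Take $a=b^2/\tau$ and $V=\Re^{2b}$. A trajectory must make $b$ moves to the right to pass $b$. For $t\le\tau/(8b)$, this has probability at most

$$\binom tb a^b\le\Big(\frac{\exp(1)\,ta}{b}\Big)^b\le\exp(-b)\le\frac1{4k}.$$

So the two data distributions are within $1/4$ in total variation, and the claim follows.

(a) For the second term, take two states, with $\phi$ and the cost both equal to the indicator of state 2, and

$$P(1,2)=\frac{1\pm4\epsilon}{2\tau},\qquad P(2,1)=\frac{1\mp4\epsilon}{2\tau}.$$

The spectral gap is $1/\tau$, we have $V=\Re^2$, and $\eta^*=1/2\pm2\epsilon$. A transition from either state contributes $O(\epsilon^2/\tau)$ to the relative entropy between the two data distributions. The chain rule and Pinsker's inequality give $kt\ge c\tau/\epsilon^2$.

For the first term, we may assume $\tau_S\ge2$ and $1\le t\le\tau_S$. Use the walk above, now with $a=1/2$, $b=\lfloor\sqrt{\tau_S/2}\rfloor$ and $\phi(x)=1\{x>b\}$. It satisfies (1).

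Until a state above $b$ is generated, the method acts as it would if all observations were zero. With zero observations, its restart decisions are independent of the simulated moves. Each of the at most $kt$ generated states is then the endpoint of a walk of at most $t$ steps from state 1. This walk is a simple random walk folded at the ends of the interval. By Hoeffding's inequality, a state above $b$ appears with probability at most $2kt\exp(-b^2/(2t))$.

Success on both problems requires this probability to be at least $0.8$. Hence $t\ge b^2/(2\log(3k\tau_S))$. □

On the problems of part (b), Prop. 1 attains constant accuracy in $(1+\tau/k)\,\mathrm{polylog}(k\tau)$ rounds. For $k$ of order $\tau$, the separation between restarted and independent trajectories is therefore polylogarithmic versus nearly linear in $\tau$.

## 6 Concluding Remarks

We have determined the worst-case parallel simulation time of average cost evaluation, up to factors polynomial in the number of basis functions and in logarithms. For independent trajectories from a common initial state, the improvement conjectured in [1] can be small. With restarts and reweighting, the time spent on the slow modes represented by the basis functions is divided among the processors, and only the residual relaxation time remains sequential.

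Several limitations should be noted. The exponents of $d$ and $L$ have not been optimized, and the constants are large. For a nonreversible chain, $\tau$ is the relaxation time of its additive symmetrization, which may exceed the mixing time of the chain itself. Our guarantee for $r^*$ requires Assumption 3 and λ close to 1. Finally, it remains open whether Prop. 1 can be attained with polynomial computation for arbitrary basis functions.
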